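\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A primal dual reflection algorithm with optimal rate of convergence
for PDE constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal dual projection (PDP) method of Schiela, St\"ocklein and Weiser
solves linear quadratic optimal control problems at the price of exact
projections and of calls to a preconditioner for the state equation. We ask
how many of these operations are necessary, and determine the best possible
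rate of convergence in both cases. For an elliptic equation, the best rate per
round of preconditioner calls is $(\sigma-1)/(\sigma+1)$ with
$\sigma=\sqrt{\kappa_A}\,(t+\sqrt{1+t^2})$. Here $\kappa_A$ is the
preconditioned condition number and $t$ is proportional to $\nu^{-1/2}$, where
$\nu$ is the Tychonov parameter. An explicit stationary iteration without inner
solves attains this rate, and no deterministic algorithm improves its error
bound by more than a factor $20$. The best rate per projection is attained by
PDP with cg acceleration, provided the surrogate problem is given a larger
Tychonov parameter.
\end{abstract}

\section{Introduction}

Many problems in optimization with PDEs lead to subproblems of the form
\begin{equation}\label{eq:problem}
 \min_{(y,u)\in Y\times U}\ \frac12\|Ey-y_d\|_G^2+\frac\nu2\|u-u_d\|_U^2
 \quad\mbox{s.t.}\quad Ay=Bu,
\end{equation}
with a differential operator $A$, a control operator $B$, an observation
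operator $E$, and $\nu>0$. Usually a good preconditioner $Q$ for $A$ is at
hand, while accurate solves with $A$ are expensive. The projected cg method
\cite{GHN} needs two such solves in every step. The primal dual projection (PDP)
method \cite{SSW} therefore runs it on a surrogate problem, in which $A^{-1}$ is
replaced by a cheaper operator $\tilde A^{-1}$, and corrects the result by
projections. In the elliptic case $\tilde A^{-1}$ is a Chebyshev iteration
preconditioned by $Q$.

The experiments in \cite{SSW} measure effort by two numbers: outer iterations,
which count the projections, and total calls of $Q^{-1}$. The analysis there
keeps the first number bounded by a surrogate error of order $\sqrt\nu$, which
puts a factor $\log(1/\nu)$ into the second. This raises the question how small
the two numbers can be if the same building blocks are combined in the best
possible way.

The closest results that we know concern bilevel optimization with a quadratic
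lower level. For condition numbers $\kappa_x$ and $\kappa_y$ of the upper and
lower level, Ji and Liang \cite{JL} obtain the complexity
$\kappa_y^{3/2}\kappa_x^{1/2}$ up to logarithmic factors by a nested method.
Chen, Ji and Zhang \cite{CJZ} prove a lower bound of this order, which
corresponds to $\sqrt{\kappa_A}\,t$ below. These results allow nonquadratic
objectives, but determine neither the logarithms nor the rate. The
order-optimal methods for linear constraints in \cite{SCKR,LG} need strong
convexity on the whole space, which \eqref{eq:problem} typically lacks.
One-shot methods \cite{BHV,JV} update state, adjoint state and control
simultaneously, and are known to converge under step size restrictions.

Our main result concerns elliptic $A$. Let $\kappa_A$ be the condition number
of $Q^{-1}A$, let $c_G$ and $c_U$ bound $E$ and $B^*$ with respect to the energy
norm, and set
\begin{equation}\label{eq:rate}
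 t:=\frac{c_Gc_U}{\sqrt\nu},\qquad \varphi(t):=t+\sqrt{1+t^2},\qquad
 \rho:=\frac{\sqrt{\kappa_A}\,\varphi(t)-1}{\sqrt{\kappa_A}\,\varphi(t)+1}.
\end{equation}
We call a round of simultaneous applications of $Q^{-1}$ a \emph{sweep}. By
Theorems~\ref{thm:upper} and~\ref{thm:lower}, the smallest error
$\mathrm{err}_k$, relative to the data, that a deterministic algorithm can
guarantee after $k$ sweeps satisfies
\begin{equation}\label{eq:main}
 \frac1{\sqrt8}\,\frac{t}{\sqrt{1+t^2}}\,\rho^k\ \le\ \mathrm{err}_k\ \le\
 \sqrt{50}\,\frac{t}{\sqrt{1+t^2}}\,\rho^k
 \qquad\mbox{for all }k\ge0,\ \kappa_A\ge1,\ t>0.
\end{equation}
The lower bound permits any number of calls per sweep. The upper bound is
achieved by a new iteration, which makes two. We also find the best rate per
projection (Proposition~\ref{pro:surrogate} and Theorem~\ref{thm:proj}), and we
identify the part of the logarithmic factor that cannot be removed
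(Theorem~\ref{thm:matching}).

Our iteration alternates a reflection with a Cayley transform. This pattern is
known from Peaceman--Rachford splitting \cite{LM}, wave digital filters
\cite{F}, and the Eyre--Milton scheme \cite{EM}. The new ingredient is a
splitting of the optimality system for which it gives exactly the best rate,
although the operators involved do not commute. The lower bounds combine
explicit examples with the resisting oracle technique of Nemirovsky and Yudin
\cite{NY}, cf.\ also \cite{CDHS}.

\section{PDP with a modified surrogate objective}

All spaces are real Hilbert spaces, and $U$ and $G$ are identified with their
duals. The operators $B:U\to P^*$ and $E:Y\to G$ are bounded, and $A:Y\to P^*$
is an isomorphism. For $x=(y,u)$ we measure errors and data by
\[
 \|x\|_b^2:=\|Ey\|^2+\nu\|u\|^2,\qquad D^2:=\|y_d\|^2+\nu\|u_d\|^2 .
\]
The solution $x_*$ of \eqref{eq:problem} is obtained from the data by an
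orthogonal projection, so $\|x_*\|_b\le D$. With $S:=EA^{-1}B$ it satisfies
\begin{equation}\label{eq:reduced}
 (S^*S+\nu)u_*=S^*y_d+\nu u_d .
\end{equation}

Let $\tilde S:=E\tilde A^{-1}B$, and give the surrogate problem the quadratic
form $\|Ey\|^2+\tilde\nu\|u\|^2$ with $\tilde\nu>0$. By
\cite[Sections 4 and 5.2]{SSW}, PDP is then the gradient method for
\eqref{eq:reduced} with preconditioner $\tilde S^*\tilde S+\tilde\nu$. A primal
projection evaluates $S$, and a dual projection evaluates $S^*$. In \cite{SSW}
the choice $\tilde\nu=\nu$ is made. The following estimate shows that a larger
value is better.

\begin{proposition}\label{pro:surrogate}
Let $\varepsilon>0$ and $\|S-\tilde S\|\le\varepsilon$. Then the condition
number $\kappa$ of $S^*S+\nu$ with respect to $\tilde S^*\tilde S+\tilde\nu$
satisfies
\[
 \sqrt\kappa+\frac1{\sqrt\kappa}\le
 \frac{\tilde\nu+\nu+\varepsilon^2}{\sqrt{\nu\tilde\nu}},
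\]
with equality for suitable diagonal $2\times2$ matrices $S$ and $\tilde S$.
\end{proposition}
\begin{proof}
The equation $(1-\zeta)(\nu-\zeta\tilde\nu)=\zeta\varepsilon^2$ has roots
$0<\gamma<1<\Gamma$, and the asserted bound equals
$(\gamma+\Gamma)/\sqrt{\gamma\Gamma}$. For $\|u\|=1$ write $\|\tilde Su\|=a$ and
$\|Su\|=a+e$, where $|e|\le\varepsilon$. For either root $\zeta$ we have
\[
 (1-\zeta)\big[(a+e)^2+\nu-\zeta(a^2+\tilde\nu)\big]
 =\big((1-\zeta)a+e\big)^2+\zeta(\varepsilon^2-e^2)\ge0 .
\]
Hence the Rayleigh quotient lies in $[\gamma,\Gamma]$. It equals $\zeta$ for
$a=\varepsilon/|1-\zeta|$ and $a+e=\zeta a$, which gives the diagonal entries of
an extremal pair.
\end{proof}

Set $\tau:=\varepsilon/\sqrt\nu$. For $\tilde\nu=\nu$ the worst case is
$\kappa=\varphi(\tau/2)^4$, which grows like $\tau^4$. The bound is smallest for
\begin{equation}\label{eq:shift}
 \tilde\nu=\nu+\varepsilon^2,\qquad\mbox{where}\quad \kappa\le\varphi(\tau)^2 .
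\end{equation}
For $\tau=10$ the two values are about $10\,402$ and $402$. If we use
\eqref{eq:shift}, replace the gradient method by cg, and start from zero, then
the standard cg estimate \cite{Saad} yields
\begin{equation}\label{eq:rho0}
 \|x_k-x_*\|_b\le2\rho_0^kD,\qquad
 \rho_0:=\frac{\varphi(\tau)-1}{\varphi(\tau)+1}
 =\frac{\varepsilon}{\sqrt\nu+\sqrt{\nu+\varepsilon^2}},
\end{equation}
after $k$ primal and $k$ dual projections. Theorem~\ref{thm:proj} will show that
$\rho_0$ cannot be improved.

\begin{remark}
Shifted approximate Hessians are familiar from distributed optimization
\cite{ZX}. There the shift is the error of the Hessian, which in our setting can
be of order $\varepsilon\|S\|$. The factorized form of \eqref{eq:reduced}
permits the smaller shift $\varepsilon^2$.
\end{remark}

If $A^{-1}$ and $\tilde A^{-1}$ are both realized with the same preconditioner,
surrogate problems are no longer cheap compared to projections. We then need an
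iteration that works with $Q^{-1}$ directly.

\section{A General Primal-Dual Reflection Algorithm}

We iterate on pairs $\psi\in Y^2$, which will consist of a state and an adjoint
state. Operators on $Y$ act on pairs componentwise, and real $2\times2$ matrices
act by combining the components. For a symmetric positive semi-definite
operator $W$ we write $\|v\|_W^2:=\langle Wv,v\rangle$.

Let $Q:Y\to Y^*$ be bounded, symmetric and elliptic. For $\sigma>1$ put
\[
 \rho:=\frac{\sigma-1}{\sigma+1},\qquad
 \lambda:=\frac{\sigma+\sigma^{-1}}2=\frac{1+\rho^2}{1-\rho^2},\qquad
 \mu:=\frac{\sigma-\sigma^{-1}}2=\frac{2\rho}{1-\rho^2}.
\]
We consider equations $L\psi_*=f$ with the following structure.

\begin{assumption}\label{as:split}
There are finitely many symmetric positive semi-definite operators
$W_j:Y^2\to(Y^2)^*$ and orthogonal matrices $O_j\in\R^{2\times2}$, with
$O_jW_j=W_jO_j$ and $O_1=I$, such that
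\[
 \sum_jW_j=\mu Q,\qquad L=\lambda Q+\sum_jO_jW_j .
\]
\end{assumption}

Since $O_j$ preserves $\|\cdot\|_{W_j}$, we have
\begin{equation}\label{eq:coercive}
 \langle L\psi,\psi\rangle\ge(\lambda-\mu)\|\psi\|_Q^2=\sigma^{-1}\|\psi\|_Q^2,
\end{equation}
so $\psi_*$ exists and is unique.

\subsubsection*{Reflection}
We keep one auxiliary pair $\xi_j$ for each $W_j$ and use the squared semi-norm
$\sum_j\|\xi_j\|_{W_j}^2$. The orthogonal projection onto the tuples with equal
entries replaces every $\xi_j$ by the mean $(\mu Q)^{-1}\sum_iW_i\xi_i$. Thus
the reflection at this subspace costs one sweep, however complicated the
individual $W_j$ are.

\subsubsection*{Rotation}
The matrices $O_j$ enter through
\[
 \Phi_j:=(\rho I+O_j)(I+\rho O_j)^{-1}.
\]
They are orthogonal, because $|(\rho I+O_j)v|=|(I+\rho O_j)v|$ for $v\in\R^2$,
and $\Phi_j$ commutes with $W_j$. Combining the two operations with a damping
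factor $\rho$ and averaging the result, we obtain the primal dual reflection
(PDR) Algorithm~\ref{alg:PDR}.

\begin{algorithm}[h]
\caption{General PDR algorithm.}\label{alg:PDR}
\begin{algorithmic}[1]
\State \textbf{Solve:} $L\psi=f$
\State \textbf{Initialize:} $\xi_{j,0}=0$ for all $j$, $\bar\psi_0=0$
\For{$k=1,2,\dots$}
\State $\psi_k\leftarrow Q^{-1}\big(f+\mu^{-1}\sum_jW_j\xi_{j,k-1}\big)$
       \hfill(sweep)
\State $\xi_{j,k}\leftarrow\rho\,\Phi_j(\xi_{j,k-1}-2\psi_k)$ for all $j$
       \hfill(reflection and rotation)
\State $\bar\psi_k\leftarrow\rho^2\bar\psi_{k-1}+(1-\rho^2)\psi_k$
       \hfill(result)
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection*{Convergence analysis}
The error of the auxiliary variables contracts by exactly $\rho$ in every step.
The averaging in line~6 transfers this to the result with constants that will
be uniform in $\kappa_A$ and $\nu$.

\begin{proposition}\label{pro:general}
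Let Assumption~\ref{as:split} hold and set
$\Delta_k:=\rho^k\sqrt{2\langle f,\psi_*\rangle}$. Then for all $k\ge0$
\[
 \|\bar\psi_k-\psi_*\|_Q\le\sqrt{2\sigma}\,\Delta_k,\qquad
 \|\bar\psi_k-\psi_*\|_{W_1}\le2\Delta_k .
\]
\end{proposition}
\begin{proof}
Let $\xi_{j,*}:=-\mu(\rho I+O_j)\psi_*$. From $\lambda-\rho\mu=1$ and
$\rho\mu+2=\mu/\rho$ we get
\[
 f+\mu^{-1}\sum_jW_j\xi_{j,*}=Q\psi_*,\qquad
 \xi_{j,*}-2\psi_*=-\frac\mu\rho(I+\rho O_j)\psi_* .
\]
So $(\psi_*,\xi_{j,*})$ is a fixed point of lines 4 and~5. The errors
$e_k:=\psi_k-\psi_*$ and $\eta_{j,k}:=\xi_{j,k}-\xi_{j,*}$ therefore satisfy
\[
 \mu Qe_k=\sum_jW_j\eta_{j,k-1},\qquad
 \eta_{j,k}=\rho\,\Phi_j(\eta_{j,k-1}-2e_k).
\]
Put $\mathcal E_k:=\sum_j\|\eta_{j,k}\|_{W_j}^2$. The first equation implies
\[
 \sum_j\|\eta_{j,k-1}-2e_k\|_{W_j}^2=\mathcal E_{k-1},\qquad
 \sum_j\|\eta_{j,k-1}-e_k\|_{W_j}^2=\mathcal E_{k-1}-\mu\|e_k\|_Q^2 .
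\]
Hence $\mathcal E_k=\rho^2\mathcal E_{k-1}$ and
$\mu\|e_k\|_Q^2\le\mathcal E_{k-1}$. Since $(1+\rho^2)\mu=2\rho\lambda$, the
initial value is
\[
 \mathcal E_0=\mu^2\Big((1+\rho^2)\mu\|\psi_*\|_Q^2
 +2\rho\sum_j\langle O_jW_j\psi_*,\psi_*\rangle\Big)
 =2\rho\mu^2\langle f,\psi_*\rangle .
\]
Using $\mu/\rho=2\sigma/(1+\rho)^2$, we conclude
\begin{equation}\label{eq:energy}
 \mathcal E_k=\rho\mu^2\Delta_k^2,\qquad
 \|e_k\|_Q\le\frac{\sqrt{2\sigma}}{1+\rho}\Delta_k .
\end{equation}

For the averages we use the following fact, which holds by induction in any
semi-norm. If $v_k=\rho^2v_{k-1}+(1-\rho^2)w_k$, $\|v_0\|\le c\Delta_0$, and
$\|w_k\|\le c\Delta_k/(1+\rho)$, then $\|v_k\|\le c\Delta_k$. Let
$\bar e_k:=\bar\psi_k-\psi_*$. The first assertion follows with $v_k=\bar e_k$
and $w_k=e_k$, since $\|\bar e_0\|_Q^2\le\sigma\Delta_0^2/2$ by
\eqref{eq:coercive}.

For the second assertion let $h_k:=-\eta_{1,k}/\mu$, so that
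$\|h_k\|_{W_1}\le\Delta_k$ by \eqref{eq:energy}. As $\Phi_1=I$, we have
$h_k=\rho h_{k-1}+(1-\rho^2)e_k$ and $h_0=-(1+\rho)\psi_*$. Thus
$v_k:=\bar e_k-h_k$ satisfies the above recursion with
\[
 w_k=-\frac{\rho}{1+\rho}h_{k-1},\qquad v_0=-\frac\rho{1+\rho}h_0 .
\]
This gives $\|v_k\|_{W_1}\le\Delta_k$, and so $\|\bar e_k\|_{W_1}\le2\Delta_k$.
\end{proof}

\section{PDR for optimization with elliptic PDEs}

Now let $P=Y$, let $A$ be symmetric, and assume that positive constants are
known with
\[
 \varsigma_{\min}Q\le A\le\varsigma_{\max}Q,\qquad
 \|Ev\|\le c_G\|v\|_A,\qquad \|B^*v\|\le c_U\|v\|_A\qquad\forall v\in Y.
\]
We put $\kappa_A:=\varsigma_{\max}/\varsigma_{\min}$. No relation between $B$
and $E$ is required, so boundary control and partial observation are included.

It is convenient to scale the problem. We multiply $Q$ by
$\sqrt{\varsigma_{\min}\varsigma_{\max}}$, divide $E$ and $y_d$ by $c_G$, divide
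$B$ by $c_U$, and multiply $u$ and $u_d$ by $\sqrt\nu/c_G$. This leaves
$\|x-x_*\|_b/D$ unchanged. With $t$ from \eqref{eq:rate} we arrive at
\eqref{eq:problem} with $\nu=1$, the constraint $Ay=tBu$, and
\begin{equation}\label{eq:class}
 \kappa_A^{-1/2}Q\le A\le\kappa_A^{1/2}Q,\qquad M:=E^*E\le A,\qquad
 N:=BB^*\le A .
\end{equation}
We denote the class of these problems by $\mathcal C(\kappa_A,t)$. In this class
$S=tEA^{-1}B$, and $\|S\|\le t$. The optimality system reads
\begin{equation}\label{eq:kkt}
 \begin{pmatrix}A&tN\\-tM&A\end{pmatrix}\begin{pmatrix}y\\p\end{pmatrix}
 =t\begin{pmatrix}Bu_d\\-E^*y_d\end{pmatrix},\qquad u=u_d-B^*p .
\end{equation}

\subsection{Splitting of the optimality system}

Let $\omega:=\sqrt{1+t^2}$ and $\varphi:=\varphi(t)$, so that
$\varphi^{\pm1}=\omega\pm t$, and let $\sigma:=\sqrt{\kappa_A}\,\varphi$. We need
two rotations and a reflection of the plane:
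\[
 T:=\frac1\omega\begin{pmatrix}1&-t\\t&1\end{pmatrix},\qquad
 O:=\frac1\omega\begin{pmatrix}-t&-1\\1&-t\end{pmatrix},\qquad
 R:=\frac1\omega\begin{pmatrix}t&-1\\-1&-t\end{pmatrix}.
\]
They are related by
\[
 T=\omega I+tO,\qquad T\begin{pmatrix}0&0\\-1&0\end{pmatrix}=\frac{R-O}2,\qquad
 T\begin{pmatrix}0&1\\0&0\end{pmatrix}=-\frac{R+O}2 .
\]
Multiplication of \eqref{eq:kkt} by $T$ thus gives $L\psi=f$ for $\psi=(y,p)$,
where
\[
 L=\omega A+\frac t2R(M-N)+tO\Big(A-\frac{M+N}2\Big),\qquad
 f=\frac t\omega\begin{pmatrix}Bu_d+tE^*y_d\\ tBu_d-E^*y_d\end{pmatrix}.
\]
With the orthogonal projections $\Pi_\pm:=(I\pm R)/2$ we define
\begin{equation}\label{eq:W}
\begin{aligned}
 W_1&:=\tfrac12(\varphi^{-1}A-\sigma^{-1}Q)+\tfrac t2(\Pi_+M+\Pi_-N),&\quad O_1&:=I,\\
 W_2&:=\tfrac12(\sigma Q-\varphi A)+\tfrac t2(\Pi_-M+\Pi_+N),& O_2&:=-I,\\
 W_3&:=\tfrac t2(A-M)+\tfrac t2(A-N),& O_3&:=O .
\end{aligned}
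\end{equation}
Each bracket is positive semi-definite by \eqref{eq:class}, and $W_3$ commutes
with $O$ because it acts componentwise. Moreover,
\[
 W_1+W_2+W_3=\mu Q,\qquad \lambda Q+W_1-W_2=\omega A+\tfrac t2R(M-N).
\]
Hence Assumption~\ref{as:split} holds, and $\rho$ is the number in
\eqref{eq:rate}.

\subsection{Error estimate}

\begin{theorem}\label{thm:upper}
Apply Algorithm~\ref{alg:PDR} with \eqref{eq:W} to a problem in
$\mathcal C(\kappa_A,t)$. Write $\bar\psi_k=(y_k,p_k)$ and
$x_k:=(y_k,u_d-B^*p_k)$. Then for all $k\ge0$
\[
 \|x_k-x_*\|_b\le\sqrt{50}\,\frac t\omega\,\rho^kD,\qquad
 \|\bar\psi_k-\psi_*\|_A\le\sqrt{50}\,t\,\rho^kD .
\]
\end{theorem}
\begin{proof}
We first estimate $\Delta_0$. Let $d:=(y_d,u_d)$ and $z:=(Ey_*,B^*p_*)$, so that
$d-z=(y_d-Ey_*,u_*)$. The equations $Ay_*=tBu_*$ and $Ap_*=tE^*(Ey_*-y_d)$ imply
\[
 t\langle z,d-z\rangle=\langle Ay_*,p_*\rangle-\langle Ap_*,y_*\rangle=0,\qquad
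 \|\psi_*\|_A\le t\|d-z\| .
\]
In particular $\langle d,z\rangle=D^2-\|d-z\|^2$. Therefore
\begin{align*}
 \langle f,\psi_*\rangle
 &=\frac t\omega\big(\langle u_d,B^*y_*\rangle-\langle y_d,Ep_*\rangle\big)
   +\frac{t^2}\omega\langle d,z\rangle\\
 &\le\frac{t^2}\omega\big(D\|d-z\|+D^2-\|d-z\|^2\big)\le\frac{5t^2}{4\omega}D^2 .
\end{align*}
For $\hat W:=W_1+Q/(2\sigma)$, Proposition~\ref{pro:general} now yields
\begin{equation}\label{eq:What}
 \|\bar\psi_k-\psi_*\|_{\hat W}^2\le5\Delta_k^2
 \le\frac{25t^2}{2\omega}\rho^{2k}D^2 .
\end{equation}
Since $\hat W\ge A/(2\varphi)\ge A/(4\omega)$, the second assertion follows.

From $A\ge(M+N)/2$ and $\varphi^{-1}+t=\omega$ we also obtain
\[
 4\hat W\ge(\omega I+tR)M+(\omega I-tR)N\ge\omega\begin{pmatrix}M&0\\0&N\end{pmatrix}.
\]
The last step uses that for $v\in\R^2$
\[
 v^T(\omega I+tR)v=\omega v_1^2+\frac{(tv_1-v_2)^2}\omega,\qquad
 v^T(\omega I-tR)v=\omega v_2^2+\frac{(v_1+tv_2)^2}\omega .
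\]
As $\|x_k-x_*\|_b^2=\|y_k-y_*\|_M^2+\|p_k-p_*\|_N^2$, the first assertion follows
from \eqref{eq:What}.
\end{proof}

\begin{remark}
A step of PDR applies each of $Q^{-1}$, $A$, $M$ and $N$ to two vectors. The
operator $Q$ itself cancels in line~4, so $Q^{-1}$ may be a single symmetric
multigrid cycle. Since $\ln(1/\rho)\ge2/\sigma$, an error $\delta D$ is reached
after at most $\lceil\sqrt{\kappa_A}\,(t+\frac12)\ln(8/\delta)\rceil$ steps.
\end{remark}

\section{Optimality of the rates}

By an algorithm we mean a deterministic rule that knows the spaces, the data and
the constants of the problem class, but can access the operators only by
evaluating them. Its arguments and its result may depend in any way on earlier
answers. The total number of evaluations is subject to an arbitrary finite
bound that does not depend on the problem. Some operators are \emph{free}. The
others are \emph{charged} and are evaluated in rounds, where all arguments of a
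round are named before its answers are given. Numbers $\langle Kv,w\rangle$ are
free for every operator $K$.

To count projections, we let $\tilde S$ be known completely and charge either
$S$ or $S^*$. To count sweeps, we identify $Y$ with $Y^*$ by means of $Q$. Then
$A$, $B$, $E^*$ stand for $Q^{-1}A$, $Q^{-1}B$, $Q^{-1}E^*$ and are charged,
while $E$ and $B^*$ are free. This covers PDR, as well as PDP with cg and
Chebyshev iterations as inner solvers.

\subsubsection*{Problems with levels}
Suppose that each space has an orthonormal basis whose elements carry levels
$0,1,2,\dots$, with finitely many elements on each positive level. A vector has
level at most $l$ if it lies in the closed span of the basis vectors of level at
most $l$. We call a problem \emph{graded} if its data have level $0$, free
operators do not raise the level, and charged operators raise it by at most one.

To hide the bases, we enlarge each space $X$ to $X\oplus\ell^2$ and choose a
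linear isometry $\iota:X\to X\oplus\ell^2$ that fixes the vectors of level~$0$.
Each operator $K$ is replaced by $\iota K\iota^*$. If $K$ maps a space into
itself, we may add a fixed multiple of $I-\iota\iota^*$. We call the result a
\emph{copy} of the problem. In the examples below it is the direct sum of the
original problem and one with zero data, so its optimal control is $\iota u_*$.

\begin{lemma}\label{lem:hide}
For every graded problem and every algorithm with at most $k$ rounds there is a
copy on which the computed control $u$ satisfies
$\|u-\iota u_*\|\ge\|u_*^{>k}\|$. Here $u_*^{>k}$ is the component of $u_*$ on
the levels above $k$.
\end{lemma}
\begin{proof}
We define the isometries while the algorithm runs. The images of the basis
vectors of level $l$ are chosen when the arguments of round $l$ have been named.
The remaining images are chosen when the result has been named. Each new image
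is a unit vector orthogonal to level~$0$, to the earlier images, and to all
vectors named so far. The summand $\ell^2$ leaves room for this.

If $v$ is named after $l$ completed rounds, then $\iota^*v$ has level at most
$l$ and is already determined. Free evaluations thus involve only images of
level at most $l$, and the next round only images of level at most $l+1$. So all
answers agree with the final copy. Finally, $\iota^*u$ has level at most $k$,
whence $\|u-\iota u_*\|\ge\|\iota^*u-u_*\|\ge\|u_*^{>k}\|$.
\end{proof}

Our examples are built from the shift $Ze_j=e_{j+1}$ on $\ell^2(\Z)$. Unless
stated otherwise, $e_j$ has level $\max(j,0)$. For $0<\varrho<1$ consider the
unit vector $g_\varrho:=\sqrt{1-\varrho^2}\sum_{j\ge0}\varrho^je_{-j}$. Let
$F=\sum_{j\in\Z}F_jZ^j$ have summable coefficients, with
$F_j=\gamma\varrho^{j-1}$ for $j\ge1$. Then
$(Fg_\varrho)_j=\gamma\varrho^{j-1}/\sqrt{1-\varrho^2}$ for $j\ge1$, and so
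\begin{equation}\label{eq:tail}
 \Big(\sum_{j>k}(Fg_\varrho)_j^2\Big)^{1/2}
 =\frac{|\gamma|\,\varrho^k}{1-\varrho^2}\qquad(k\ge0).
\end{equation}
In particular, if $F^{-1}=h(I-\varrho Z)(I-\varrho Z^*)$ with $h>0$, then
$F_j=\varrho^{|j|}/(h(1-\varrho^2))$, and \eqref{eq:tail} equals
\begin{equation}\label{eq:tail2}
 \frac{\varrho^{k+1}}{h(1-\varrho^2)^2}.
\end{equation}

\subsection{Number of projections}

The rate in \eqref{eq:rho0} is optimal, even if one of the two kinds of
projection is free.

\begin{theorem}\label{thm:proj}
Let $\varepsilon,\nu>0$. For every algorithm that evaluates $S$ at most $k$ times
there is a problem with $\|S-\tilde S\|\le\varepsilon$ and $D>0$ on which
\[
 \sqrt\nu\,\|u-u_*\|\ge\tfrac14\rho_0^{k+1}D .
\]
The same holds with $S^*$ in place of $S$.
\end{theorem}
\begin{proof}
By scaling we may take $\nu=1$ and $\varepsilon=\tau$. Let $U=G=\ell^2(\Z)$,
treated as one space, and set
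\[
 w:=\sqrt{1+\tau^2},\qquad \tilde S:=wI,\qquad S:=wI-\tau Z,\qquad
 y_d:=0,\qquad u_d:=g_{\rho_0}.
\]
This is a problem of the form \eqref{eq:problem} with $B=E=I$ and $A=S^{-1}$. It
is graded if $S$ is charged and $S^*$ is free. In a copy we use
$wI-\tau\iota Z\iota^*$, with the same surrogate $wI$. From
$\rho_0^{\pm1}=(w\mp1)/\tau$ we find
\[
 S^*S+I=2w^2I-w\tau(Z+Z^*)=h(I-\rho_0Z)(I-\rho_0Z^*),\qquad h=w\tau/\rho_0,
\]
and $h(1-\rho_0^2)^2=4w/(1+w)\le4$. Now \eqref{eq:reduced}, \eqref{eq:tail2} and
Lemma~\ref{lem:hide} give the claim. If $S^*$ is charged, take
$S:=wI-\tau Z^*$.
\end{proof}

\subsection{Number of sweeps}

The next result completes the proof of \eqref{eq:main}.

\begin{theorem}\label{thm:lower}
Let $\kappa_A\ge1$ and $t>0$. For every algorithm with at most $k$ sweeps there
is a problem in $\mathcal C(\kappa_A,t)$ with $D>0$ on which
\[
 \|u-u_*\|\ge\frac1{\sqrt8}\,\frac t\omega\,\rho^kD .
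\]
\end{theorem}
\begin{proof}
Consider the commuting operators
\begin{equation}\label{eq:a}
 C_+:=\tfrac12\kappa_A^{-1/4}(Z+I),\qquad C_-:=\tfrac12\kappa_A^{1/4}(Z-I),\qquad
 A_0:=C_+^*C_++C_-^*C_- .
\end{equation}
The spectrum of $A_0$ lies in $[\kappa_A^{-1/2},\kappa_A^{1/2}]$, because
$|z+1|^2+|z-1|^2=4$ for $|z|=1$. Let $U=G=\ell^2(\Z)$, $Y=\ell^2(\Z)^2$, $Q=I$,
and
\[
 A:=\begin{pmatrix}A_0&0\\0&A_0\end{pmatrix},\qquad
 B:=\begin{pmatrix}C_-\\C_+\end{pmatrix},\qquad
 E^*:=\begin{pmatrix}-C_+\\C_-\end{pmatrix},\qquad y_d=u_d:=g_\rho .
\]
Then $B^*A^{-1}B=EA^{-1}E^*=I$, so \eqref{eq:class} holds. It also holds for all
copies, if we extend $A$ by $\kappa_A^{-1/2}(I-\iota\iota^*)$. The problem is
graded, since $A$, $B$, $E^*$ shift indices by at most one, and $B^*$, $E$
contain only $I$ and $Z^*$.

Using $C_\pm^*=\pm Z^*C_\pm$, we compute
\[
 S=t(C_-^*C_+-C_+^*C_-)A_0^{-1}=-\frac{2tC_+C_-}{C_+^2-C_-^2}.
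\]
The first expression shows $S^*=-S$. Hence \eqref{eq:reduced} becomes
$(I-S)(I+S)u_*=(I-S)g_\rho$, that is, $u_*=(I+S)^{-1}g_\rho$. The factorization
\[
 C_+^2-2tC_+C_--C_-^2=(C_+-\varphi C_-)(C_++\varphi^{-1}C_-)
\]
and $\varphi+\varphi^{-1}=2\omega$ yield, with $\sigma':=\sqrt{\kappa_A}/\varphi$,
\begin{align*}
 (I+S)^{-1}&=I+\frac t\omega\Big(\frac{C_+}{C_+-\varphi C_-}
   -\frac{C_+}{C_++\varphi^{-1}C_-}\Big)\\
 &=I+\frac t\omega\Big(\frac{1-\rho}2\,\frac{I+Z}{I-\rho Z}
   -\frac{I+Z^*}{(\sigma'+1)I-(\sigma'-1)Z^*}\Big).
\end{align*}
Since $|\sigma'-1|<\sigma'+1$, the last fraction is a convergent power series in
$Z^*$. So for $j\ge1$ the coefficient of $Z^j$ is
$\frac t{2\omega}(1-\rho^2)\rho^{j-1}$. By \eqref{eq:tail} we get
$\|u_*^{>k}\|=\frac t{2\omega}\rho^k$. As $D=\sqrt2$, Lemma~\ref{lem:hide}
finishes the proof.
\end{proof}

\section{Accuracy matching}

The bound $\|S\|\le t$ can be pessimistic, for example if the regions of control
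and observation are far apart. Suppose we know that $\|S\|\le s$ with
$1\le s\le t$. The estimates of \cite{SSW} then suggest $O(s)$ inner cg steps
per outer iteration, with a Chebyshev accuracy of order $1/t$. This amounts to
$O(\sqrt{\kappa_A}\,s\ln(2t))$ sweeps for a fixed reduction of the error, which
for small $s$ is less than PDR needs.

We show that a Chebyshev accuracy of order $s/t$ is enough, and that the
resulting logarithm is necessary. In unscaled terms $s/t$ is a bound for
$\|EA^{-1}B\|/(c_Gc_U)$, so it does not depend on $\nu$.

\begin{theorem}\label{thm:matching}
Let $\kappa_A\ge4$, $1\le s\le t$ and $0<\delta\le10^{-3}$. The least number of
sweeps that guarantees $\|u-u_*\|\le\delta D$ for all problems in
$\mathcal C(\kappa_A,t)$ with $\|S\|\le s$ is, up to absolute constant factors,
\[
 \sqrt{\kappa_A}\;s\,\Big(1+\ln\frac ts\Big)\ln\frac1\delta .
\]
\end{theorem}
\begin{proof}
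\emph{Upper bound.} Let $\Lambda:=s/(2t)$. The Chebyshev iteration \cite{Saad}
provides a symmetric elliptic $\tilde A$ with
$\|I-\tilde A^{-1}A\|_A\le\Lambda$, whose inverse costs
$\lceil\frac12\sqrt{\kappa_A}\ln(2/\Lambda)\rceil$ sweeps. For this part of the
proof we identify $Y$ with $Y^*$ by means of $\tilde A$. Then $A=I-\Lambda K$
with $K=K^*$ and $\|K\|\le1$. Thus $\|A^{-1}\|\le2$ and
$\|B\|^2,\|E\|^2\le3/2$. With $\tilde S=tEB$ we have
\[
 S=\tilde S+\tfrac s2EA^{-1}KB,\qquad\mbox{hence}\quad\|\tilde S\|\le3s .
\]
Introducing $g:=y_d-Su$, $v:=A^{-1}KBu$ and $w:=A^{-1}KE^*g$, we write
\eqref{eq:reduced} as
\[
 \begin{pmatrix}
 I&-\tilde S^*&0&-\frac s2B^*\\
 \tilde S&I&\frac s2E&0\\
 -sKB&0&sA&0\\
 0&-sKE^*&0&sA
 \end{pmatrix}
 \begin{pmatrix}u\\g\\v\\w\end{pmatrix}
 =\begin{pmatrix}u_d\\y_d\\0\\0\end{pmatrix}.
\]
This operator has norm $O(s)$. Block elimination of $(v,w)$ factors it into two
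unit triangular operators, whose off-diagonal blocks are $O(1)$, and the block
diagonal operator with blocks
$\left(\begin{smallmatrix}I&-S^*\\S&I\end{smallmatrix}\right)$, $sA$ and $sA$.
The first block is the identity plus a skew-symmetric operator. So the inverse
of the whole system has norm $O(1)$. The Chebyshev iteration for the normal
equations therefore reaches the error $\delta D$ in $O(s\ln(1/\delta))$ steps.
Each step applies $\tilde A^{-1}$ a bounded number of times.

\emph{Lower bound.} We use $\ln\frac{x+1}{x-1}\le3/x$ for $x\ge2$. Problems in
$\mathcal C(\kappa_A,s)$ belong to the present class after multiplication of $B$
by $s/t$. So Theorem~\ref{thm:lower}, with $s$ in place of $t$, shows that
\begin{equation}\label{eq:low1}
 k\ge\tfrac23\sqrt{\kappa_A}\,s\,\ln\tfrac1{4\delta}.
\end{equation}
Next let $\rho_A:=(\sqrt{\kappa_A}-1)/(\sqrt{\kappa_A}+1)$ and
\[
 n:=\Big\lfloor\frac{\ln(t/s)}{\ln(1/\rho_A)}\Big\rfloor
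 \ge\tfrac13\sqrt{\kappa_A}\ln\tfrac ts-1 .
\]
We claim that
\begin{equation}\label{eq:low2}
 k\ge ns\ln\tfrac1{30\delta},
\end{equation}
and may assume $n\ge1$. The idea is to place controls and observations
alternately, $n$ levels apart.

The operator in \eqref{eq:a} is
$A_0=(I-\rho_AZ)(I-\rho_AZ^*)/(1-\rho_A^2)$, so
$A_0^{-1}=\sum_j\rho_A^{|j|}Z^j$. Let $Y=\bigoplus_{i\in\Z}\ell^2(\Z)$ with basis
$e_{i,m}$, let $Q=I$, and let $A$ act as $A_0$ on each summand. For the vectors
$b_i:=(e_{i,0}+e_{i-1,n})/\sqrt2$, the number $\langle A^{-1}b_i,b_{i'}\rangle$
equals $1$ if $i=i'$, equals $\rho_A^n/2$ if $|i-i'|=1$, and vanishes otherwise.
On $U=G=\ell^2(\Z)$ define
\[
 Be_j:=\frac s{t\rho_A^n}(-1)^jb_{2j},\qquad E^*e_j:=(-1)^jb_{2j+1}.
\]
Since $\rho_A^n\ge s/t$, condition \eqref{eq:class} holds, and
$S=\frac s2(I-Z^*)$ has norm $s$. We have
\[
 S^*S+I=\frac{(I-\varrho Z)(I-\varrho Z^*)}{(1-\varrho)^2},\qquad
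 \mbox{where}\quad\ln\frac1\varrho=2\operatorname{arsinh}\frac1s\le\frac2s .
\]
We choose $y_d=0$ and $u_d=g_\varrho$, so that $D=1$.

Give $e_{i,m}$ the level $in+|m|$ if $i\ge0$, and the level $0$ if $i<0$. Both
terms of $b_i$ then have level $\max(in,0)$. Give $e_j\in U$ the level of
$b_{2j}$ and $e_j\in G$ the level of $b_{2j+1}$. The problem is now graded, and
we extend $A$ in its copies as before. By Lemma~\ref{lem:hide} and
\eqref{eq:tail2}, the error after $k$ sweeps is, on some copy, at least
\[
 \frac{\varrho^{\lfloor k/(2n)\rfloor+1}}{(1+\varrho)^2}
 \ge\frac14\exp\Big(-2-\frac k{ns}\Big)\ge\frac1{30}\exp\Big(-\frac k{ns}\Big).
\]
This proves \eqref{eq:low2}. Finally, $\ln\frac1{30\delta}\ge\frac12\ln\frac1\delta$
and
\[
 \max\{n,\tfrac23\sqrt{\kappa_A}\}\ge\tfrac13n+\tfrac49\sqrt{\kappa_A}
 \ge\tfrac19\sqrt{\kappa_A}\,(1+\ln\tfrac ts),
\]
so \eqref{eq:low1} and \eqref{eq:low2} imply the assertion.
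\end{proof}

\section{Conclusion and Outlook}

Both measures of effort used for PDP have an explicit optimal rate. If
projections dominate the cost, PDP attains it with cg acceleration and the
surrogate parameter $\nu+\varepsilon^2$. If the preconditioner dominates, PDR
attains the optimal rate per sweep. Since PDR makes two calls of $Q^{-1}$ per
sweep, its number of individual calls is asymptotically within a factor two of
the optimum. We leave the exact rate per individual call open.

These are worst-case statements about classes described by norm bounds, and we
have not tested PDR numerically. For a fixed problem with compact $S$, cg
converges superlinearly, so PDP may well be faster than a stationary method.
Preconditioners that exploit a relation between control and observation, such
as the one in \cite{PW}, use operations outside our model. Natural next steps
are a Krylov acceleration of PDR and the corresponding rate for nonsymmetric
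state equations.

\begin{thebibliography}{99}
\bibitem{BHV} M.~Bonazzoli, H.~Haddar, T.~A. Vu. On the convergence analysis of
one-shot inversion methods. arXiv:2404.07526, 2024.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, A.~Sidford. Lower bounds for
finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CJZ} L.~Chen, K.~Ji, J.~Zhang. On the condition number dependency in
bilevel optimization. arXiv:2511.22331, version of August 2026.
\bibitem{EM} D.~J. Eyre, G.~W. Milton. A fast numerical scheme for computing the
response of composites using grid refinement. \emph{Eur. Phys. J. Appl. Phys.} 6, 1999.
\bibitem{F} A.~Fettweis. Wave digital filters: theory and practice.
\emph{Proc. IEEE} 74, 1986.
\bibitem{GHN} N.~I.~M. Gould, M.~E. Hribar, J.~Nocedal. On the solution of
equality constrained quadratic programming problems arising in optimization.
\emph{SIAM J. Sci. Comput.} 23, 2001.
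\bibitem{JV} B.~Jensen, T.~Valkonen. A nonsmooth primal-dual method with
interwoven PDE constraint solver. arXiv:2211.04807, 2022.
\bibitem{JL} K.~Ji, Y.~Liang. Lower bounds and accelerated algorithms for
bilevel optimization. arXiv:2102.03926, 2021.
\bibitem{LG} M.~Li, P.~Grigas. Direct spectral acceleration of first-order
methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.
\bibitem{LM} P.-L. Lions, B.~Mercier. Splitting algorithms for the sum of two
nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{NY} A.~S. Nemirovsky, D.~B. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{PW} J.~W. Pearson, A.~J. Wathen. A new approximation of the Schur
complement in preconditioners for PDE-constrained optimization.
\emph{Numer. Linear Algebra Appl.} 19, 2012.
\bibitem{Saad} Y.~Saad. \emph{Iterative Methods for Sparse Linear Systems}.
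Second edition, SIAM, 2003.
\bibitem{SCKR} A.~Salim, L.~Condat, D.~Kovalev, P.~Richt\'arik. An optimal
algorithm for strongly convex minimization under affine constraints.
\emph{Proc. AISTATS}, 2022.
\bibitem{SSW} A.~Schiela, M.~St\"ocklein, M.~Weiser. A primal dual projection
algorithm for efficient constraint preconditioning. arXiv:2012.01848, 2020.
\bibitem{ZX} Y.~Zhang, L.~Xiao. DiSCO: distributed optimization for
self-concordant empirical loss. \emph{Proc. ICML}, 2015.
\end{thebibliography}

\end{document}
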